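# Compressing graphs when mass can cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Jaakkola compress an undirected graph by transporting a prior on its vertices to a distribution on $k$ vertices. Their transport cost is written with the unsigned incidence matrix. We ask what this cost measures, and whether it can be minimized with a guarantee. We show that it lets mass vanish and appear in pairs. This leads to a signed form of $k$-median: find the best $k$-sparse approximation of a signed measure in the Kantorovich–Rubinstein norm. The standard linear relaxation and swap-based local search both have unbounded ratio on this problem. We prove that local search on a different objective is a $(3+\varepsilon)$-approximation in every metric space. For graph compression we obtain a factor $5+\varepsilon$ without regularization, and an absolute constant for every regularization strength. The budget $k$ is never exceeded.

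## 1 Introduction

Optimal transport gives a way to choose which vertices of a graph to keep. In the formulation of Garg and Jaakkola [1], a prior $\rho_0$ is moved as cheaply as possible to a distribution on at most $k$ vertices, and these vertices span the compressed graph. For directed edges, [1] uses the usual flow formulation [2]. For undirected edges it uses the incidence matrix with entry $+1$ at both endpoints, and its dual and algorithm inherit this matrix. The choice may be unintended, but it defines a different problem: an edge now adds mass to both endpoints, or removes mass from both. Such costs are a special case of transport on connection graphs [3]. To our knowledge, the approximability of compression under them has not been studied.

At the core of the problem is a basic question. Given a *signed* measure on a metric space, which measure on $k$ points is closest to it in transport norm? For nonnegative measures this is $k$-median. There, local search gives $3+\varepsilon$ [4, 5], later algorithms give $2+\varepsilon$ [6, 7], and a recent preprint gives $1+2/e+\varepsilon$ [8]. Sparse approximation in this norm also appears in compressive sensing, where the aim is to use few measurements [9, 10]. The signed objective appears in the calculus of variations as transport with a free Dirichlet region [11]. We know of no earlier polynomial-time constant-factor algorithm for signed measures in general metrics.

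Signs create three difficulties. First, negative mass acts as a facility of limited capacity, and the linear relaxation behind [6, 7] acquires an unbounded gap. Second, centers complement each other: a sink may be useless until a source is also opened. This defeats local search for every fixed swap size. Third, the target in [1] must be a probability vector, so mass that vanishes has to be recreated among the chosen vertices, where it pays a quadratic penalty.

We search on the sum of two one-sided problems, one disposing of the positive mass and one supplying the negative mass. This sum can be twice the true cost, yet the factor two disappears from the analysis. We use the test swaps of [4, 5], and path decompositions as in capacitated facility location [12, 13]. Searching on a modified objective is known as non-oblivious local search [14], and was applied to $k$-median, with a different objective, in [15].

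**Our contributions.** We (1) describe unsigned transport through even and odd walks (section 2), (2) give a $(3+\varepsilon)$-approximation for sparse approximation of signed measures (section 3.1), (3) approximate the compression problem of [1], as stated there, within a constant on every connected undirected graph (section 3.2), and (4) show that the simpler approaches fail (section 4).

## 2 Optimal transport with unsigned incidence

Let $G=(V,E)$ be connected and undirected, with costs $c(e)>0$. Let $F(e,v)=1$ if $e$ is incident on $v$, and $0$ otherwise. For $\rho_0,\rho_1$ in the simplex $\Delta(V)$, the cost in [1] and its dual are

$$W(\rho_0,\rho_1)=\min_{F^\top J=\rho_1-\rho_0}\sum_e c(e)|J(e)|=\sup_{|t(u)+t(v)|\le c(uv)\ \forall uv\in E} t^\top(\rho_0-\rho_1).$$

Let $d_0(u,v)$ and $d_1(u,v)$ be the least costs of walks from $u$ to $v$ with an even and an odd number of edges. Distances may be infinite, and no mass is sent over an infinite distance.

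We use the *double cover* of $G$, familiar from signed graphs [16]. It has vertices $v^+,v^-$ for $v\in V$, and edges $u^+v^-$ and $u^-v^+$ of cost $c(uv)$ for $uv\in E$. Its metric is $d_0$ within a sheet and $d_1$ across sheets. Superscripts $\pm$ also denote copies of sets and measures on the two sheets. A bar denotes the mirror map that exchanges the sheets.

**Theorem 1.** *$W(\rho_0,\rho_1)$ is the minimum of $\langle d_0,M\rangle+\frac12\langle d_1,A+B\rangle$ over nonnegative matrices $M,A,B$, with $A$ and $B$ symmetric, such that*
$$M\mathbf 1+A\mathbf 1=\rho_0,\qquad M^\top\mathbf 1+B\mathbf 1=\rho_1 .$$

All proofs are in the supplementary material. In words, $M$ moves mass along even walks, $A$ annihilates it in pairs joined by odd walks, and $B$ creates it in such pairs. The entry sums $|A|$ and $|B|$ are equal.

For example, on a path with four vertices, the cost from $(\frac12,\frac12,0,0)$ to $(0,0,\frac12,\frac12)$ does not depend on the middle edge. On any bipartite graph, negating one side turns $F$ into an oriented incidence matrix, so $W$ is ordinary transport between two signed measures. It is finite exactly when each side keeps its total mass.

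## 3 Graph compression

Given $\rho_0$ with full support, a budget $k\le |V|$ and $\lambda\ge0$, the problem of [1] is

$$\mathrm{OPT}=\min_{|S|=k}\mathrm{val}(S),\qquad \mathrm{val}(S)=\min_{\rho_1\in\Delta(S)}W(\rho_0,\rho_1)+\frac\lambda2\|\rho_1\|^2. \tag{1}$$

We assume rational input and $\mathrm{OPT}<\infty$. The latter excludes only $k=1$ on a bipartite graph with an edge.

### 3.1 Sparse approximation of signed measures

Let $(X,d)$ be a finite metric space and $\mu\in\mathbb R^X$. A *flow* $\varphi$ puts nonnegative mass on arcs $e=(u,v)$. It has $\mathrm{cost}(\varphi)=\sum_e\varphi(e)d(e)$, and $\operatorname{div}\varphi$ is its outflow minus its inflow. For a set $Y$ of sinks and a set $Y'$ of sources, define

$$\begin{aligned} f(Y,Y')&=\min\{\mathrm{cost}(\varphi):\operatorname{div}\varphi=\mu-y+y',\ y\in\mathbb R_+^{Y},\ y'\in\mathbb R_+^{Y'}\}\\ &=\max\{\langle t,\mu\rangle: t\text{ is 1-Lipschitz},\ t\le0\text{ on }Y,\ t\ge0\text{ on }Y'\}.\end{aligned}\tag{2}$$

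The equality is linear programming duality. The value $f(S):=f(S,S)$ is the Kantorovich–Rubinstein distance from $\mu$ to the signed measures supported on $S$. It is also the worst error, over 1-Lipschitz functions, of the best quadrature rule for $\mu$ with nodes in $S$. We call $\min_{|S|=k}f(S)$ the *signed $k$-median* problem.

Our algorithms use the one-sided cost

$$g^\lambda_\mu(S)=\min\Big\{\mathrm{cost}(\varphi)+\frac\lambda2\|x\|^2:\ \operatorname{div}\varphi+x\ge\mu,\ x\in\mathbb R_+^S\Big\}. \tag{3}$$

Here positive mass must go to $S$ or to negative mass, while negative mass may be left unserved. This cost is non-increasing in $S$.

> **Algorithm 1: Local search.**
> **Input:** objective $\Gamma$, pinned set $K$, accuracy $\varepsilon\in(0,1]$.
> 1. Set $p=\lceil 8/\varepsilon\rceil$ and $\delta=\varepsilon/(148k)$. Start from any $k$-set $S\supseteq K$.
> 2. While some $k$-set $S'\supseteq K$ has $|S'\setminus S|\le p$ and $\Gamma(S')<(1-\delta)\Gamma(S)$, replace $S$ by $S'$.
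> 3. Return $S$.

Our objectives are optimal values of linear or convex quadratic programs. They have polynomial bit length and are computable in polynomial time [17]. Hence Algorithm 1 takes polynomial time for fixed $\varepsilon$.

**Theorem 2.** *With $\Gamma=g^0_\mu+g^0_{-\mu}$ and $K=\emptyset$, Algorithm 1 is a $(3+\varepsilon)$-approximation for signed $k$-median.*

For $\mu\ge0$ this is the algorithm and the guarantee of [4], so the signs cost nothing. Analyzing the two summands separately would give $6+\varepsilon$. The improvement has two sources. When we bound the gain from opening centers, the sign of an optimal potential in (2) splits each arc of the optimal flow between the two summands. When we bound the loss from closing centers, both summands use the same arc, but in opposite directions, and half of the charge cancels.

### 3.2 Simplex constraints and regularization

The one-sided problem remains approximable when loads are penalized.

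**Theorem 3.** *Let $\lambda>0$, and let $O\supseteq K$ be any $k$-set. Suppose that all distances are finite, or that every point is at finite distance from $K$. With $\Gamma=g^\lambda_\mu$, Algorithm 1 returns $S$ with $g^\lambda_\mu(S)\le37\,g^\lambda_\mu(O)$. This also holds when $S$ and $O$ are restricted to a given set of candidates.*

To return to (1), we charge annihilated mass in advance for its later creation. Given $\tau>0$, let $X$ be the double cover with $\tau$ added to every distance across sheets. Put

$$\mu=\rho_0^+-\rho_0^-,\qquad g_\tau(S)=g^\lambda_\mu(S^+).$$

A *$\tau$-pair* is a set $\{u,v\}\subseteq V$ with $d_1(u,v)\le\tau$, where $u=v$ is allowed. When $\lambda=0$, one $\tau$-pair in $S$ can create all the missing mass. When $\lambda>0$, that mass must be spread over many pairs, which we swap in greedily.

> **Algorithm 2: Graph compression.**
> Let $\Lambda$ be the largest finite value of $d_0$ or $d_1$. Let $\tau$ range over the finite values of $d_1$ and the powers of two in $[\min_e c(e),\,2(\Lambda+\lambda)]$. For each $\tau$, and each $\tau$-pair $K$ with $|K|\le k$:
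> 1. Run Algorithm 1 on $g_\tau$ with $K$ pinned, and record its output $S$.
> 2. Consider all $\tau$-pairs $K'$ disjoint from $K$, and all $k$-sets $S'\supseteq K\cup K'$ with $|S'\setminus S|\le2$. Choose $(K',S')$ minimizing $g_\tau(S')$. Set $S\leftarrow S'$ and $K\leftarrow K\cup K'$, and record $S$. Repeat while a choice exists.
>
> Return the recorded set with the least value of $\mathrm{val}$.

**Theorem 4.** *Algorithm 2 runs in polynomial time for fixed $\varepsilon$. Its output satisfies $\mathrm{val}(S)\le(5+\varepsilon)\,\mathrm{OPT}$ if $\lambda=0$. For every $\lambda>0$ it satisfies $\mathrm{val}(S)\le C\cdot\mathrm{OPT}$, where $C$ is an absolute constant.*

Our proof gives only $C<10^9$, so the second bound is qualitative: the ratio does not grow with the graph, the costs, the prior, $k$ or $\lambda$. We do not know the best possible factors in Theorems 2 and 4.

## 4 Examples

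We report no experiments. Instead we describe instances on which three simpler methods fail.

### 4.1 Convex relaxations

The Boolean relaxation of [1, Theorem 5] minimizes, over $z\in[0,1]^V$ with $z^\top\mathbf 1\le k$, the maximum of

$$\psi=\sum_v\Big(r(v)\rho_0(v)-\frac{z(v)}{2\lambda}r_+(v)^2\Big),\qquad r=-t-\zeta\mathbf 1,$$

over $|Ft|\le c$ and $\zeta\in\mathbb R$. Here $r_+=\max(r,0)$. Suppose $\max_v\rho_0(v)\le1/k$. Then $z=k\rho_0$ gives $\psi\le\lambda/(2k)$ everywhere. Any feasible $z$ gives $\psi\ge\lambda/(2k)$ at the interior point $r=(\lambda/k)\mathbf 1$, where the gradient is $\rho_0-z/k$. Thus $k\rho_0$ is the unique minimizer, and the relaxation ignores the edge costs.

The standard $k$-median relaxation lets a center opened to extent $z$ serve a fraction $z$ of each point's mass. In the signed version, opposite masses may also be matched. Take $k+1$ sites at mutual distance $1$. At each site, place masses $k+1$ and $-k$ a distance $\xi$ apart. Opening every positive point to extent $1/(k+1)$ costs $k(k+1)\xi$. Every integral solution misses a site and costs at least $1$, so the gap is unbounded as $\xi\to0$.

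### 4.2 Local search on the true objective

A dipole far from $S$ gains nothing until both of its ends are opened. Larger swaps repair this example, but they do not repair the method.

**Theorem 5.** *For all positive integers $p$ and $L$, some signed $k$-median instance has a $k$-set $S$ such that every swap of at most $p$ centers increases $f$, while $f(S)\ge\frac L2\min_{|O|=k}f(O)$.*

## A Supplementary Material

We write $t_\pm=\max(\pm t,0)$, and $\nabla h(e)=h(u)-h(v)$ for an arc $e=(u,v)$. Note that $\sum_e\varphi(e)\nabla h(e)=\langle h,\operatorname{div}\varphi\rangle$.

### Proof of Theorem 1

A vector $t$ is dual feasible exactly when $v^\pm\mapsto\pm t(v)$ is 1-Lipschitz on the double cover. Let $\sigma=\rho_0^++\rho_1^-$. Replacing a 1-Lipschitz function $h$ by $(h-\bar h)/2$ keeps it 1-Lipschitz and preserves $\langle h,\sigma-\bar\sigma\rangle$. By Kantorovich duality, $2W$ is therefore the least cost of a coupling from $\sigma$ to $\bar\sigma$.

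The map $(a,b)\mapsto(\bar b,\bar a)$ preserves these couplings and their costs, so by averaging we may take the coupling to be invariant. An invariant coupling puts $M(u,v)$ on both $(u^+,v^+)$ and $(v^-,u^-)$, puts $A(u,v)$ on $(u^+,v^-)$, and puts $B(u,v)$ on $(u^-,v^+)$, with $A,B$ symmetric. Its marginal conditions are those stated, and its cost is $2\langle d_0,M\rangle+\langle d_1,A+B\rangle$. ∎

### Paths and swaps

The next two proofs share a construction. Let $(\varphi,x)$ be optimal in (3) for $S$, and let $(\varphi^*,y)$ be feasible for $O$, where $|S|=|O|=k$. Define the slacks

$$w=\operatorname{div}\varphi+x-\mu\ge0,\qquad w^*=\operatorname{div}\varphi^*+y-\mu\ge0 .$$

Superpose the arcs of $\varphi$, called *forward*, and the reversed arcs of $\varphi^*$, called *backward*. The result is a flow from the supplies $y,w$ to the demands $x,w^*$. Decompose it into simple paths and cycles $P$ with weights $\pi_P>0$, allowing paths without arcs. A path *leaves* $o$ if it starts from the supply $y_o$. It *enters* $s$ if it ends in the demand $x_s$.

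Let $\mathrm{back}(P)$ be the arcs of $\varphi^*$ used by $P$, in their original orientation, and let $b(P)$ be their total length. Let $\chi(P)$ be the forward length of $P$ minus $b(P)$. For a 1-Lipschitz $h$ and any subpath $P$ from $a$ to $a'$, summing over arcs gives

$$\chi(P)\ge h(a)-h(a')-\sum_{e\in\mathrm{back}(P)}\big(d(e)-\nabla h(e)\big). \tag{4}$$

To *undo* a path or a prefix of it, subtract $\pi_P$ from $\varphi$ on its forward arcs, and add $\pi_P$ on its backward arcs in their original orientation. This changes the cost by $-\pi_P$ times its $\chi$. It lowers the divergence by $\pi_P$ at the start and raises it by $\pi_P$ at the end.

Given a map $\eta:O\to S$, a swap $(R,I)$ is *admissible* if $R\subseteq S$, $I\subseteq O$, $|R|=|I|$ and $\eta^{-1}(R)\subseteq I$. We obtain a feasible solution for $(S\setminus R)\cup I$ as follows. Undo every path that leaves $I$ or enters $R$. If it enters some $s$, lower the load of $s$ by $\pi_P$. Then repair the deficit at its start:

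- If it leaves $o\in I$, raise the load of $o$ by $\pi_P$.
- If it leaves $o\notin I$, send $\pi_P$ from $o$ to $\eta(o)\notin R$ and raise the load there.
- If it starts from $w$, the slack absorbs the deficit.

For a path that leaves $I$ and does not enter $R$, we may instead undo only a prefix and raise the load at its start. The surplus at the end of the prefix is allowed by the inequality in (3).

### Proof of Theorem 2

**Lemma 1.** *Let $\lambda=0$, let $D=d(\cdot,S)$ be finite, and let $\eta(o)$ be a point of $S$ nearest to $o$. Let $t$ be 1-Lipschitz with $t\le0$ on $S$. Put $\ell_t(e)=d(e)$ if $t>0$ at both ends of $e$, and $\ell_t(e)=|\nabla t_+(e)|$ otherwise. There are numbers $\gamma_o$ and $\beta_s\ge0$ such that every admissible swap changes $g^0_\mu$ by at most $\sum_{s\in R}\beta_s-\sum_{o\in I}\gamma_o$, and*

$$\sum_o\gamma_o\ge\langle t_+,\mu\rangle-\sum_e\varphi^*(e)\ell_t(e),\qquad \sum_s\beta_s\le\mathrm{cost}(\varphi^*)-\langle D,\operatorname{div}\varphi^*\rangle. \tag{5}$$

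*Proof.* Let $\kappa(e)=\ell_t(e)-\nabla t_+(e)\ge0$. For a path $P$ from $a$ to $a'$, put

$$\gamma(P)=t_+(a)-t_+(a')-\sum_{e\in\mathrm{back}(P)}\kappa(e),\qquad \beta(P)=\sum_{e\in\mathrm{back}(P)}\big(d(e)-\nabla D(e)\big).$$

We claim that some prefix of $P$ has $\chi\ge\gamma(P)$. If $t(a)\le0$, take the empty prefix. Otherwise let $P'$ be the longest prefix inside $\{t>0\}$, and let $q$ be its end. By (4),

$$\chi(P')\ge t_+(a)-t_+(q)-\sum_{e\in\mathrm{back}(P')}\kappa(e).$$

If $P'=P$, we are done. If not, the next arc leads to a point $q'$ with $t(q')\le0$. If that arc is forward, append it, which adds $d(q,q')\ge t_+(q)$ to $\chi$. If it is backward, then $e=(q',q)$ has $\kappa(e)=2t_+(q)$, and $P'$ itself suffices. This proves the claim.

Now perform the swap, and consider the cost per unit weight of each affected path.

- If $P$ leaves $I$ and does not enter $R$, undo the prefix above. The cost is at most $-\gamma(P)$.
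- If $P$ enters $R$ and does not leave $I$, the cost is at most $D(a)-\chi(P)\le\beta(P)$, by (4) with $h=D$.
- If $P$ does both, the cost is $-\chi(P)\le\beta(P)-D(a)\le\beta(P)-\gamma(P)$, since $\gamma(P)\le t_+(a)\le D(a)$.

Let $\gamma_o$ be the sum of $\pi_P\gamma(P)$ over paths leaving $o$, and $\beta_s$ the sum of $\pi_P\beta(P)$ over paths entering $s$. The bound for swaps follows. The terms $d(e)-\nabla D(e)$ are nonnegative, and paths use $e$ with total weight at most $\varphi^*(e)$. This gives the second inequality in (5). Since $t_+$ vanishes on $S$,

$$\sum_o\gamma_o\ge\langle t_+,y-w^*\rangle-\sum_e\varphi^*(e)\kappa(e)=\langle t_+,\,y-w^*+\operatorname{div}\varphi^*\rangle-\sum_e\varphi^*(e)\ell_t(e).$$

This is the first inequality, because $y-w^*+\operatorname{div}\varphi^*=\mu$. ∎

We recall the test swaps of [4, 5]. Give each $s\in S$ with $j\ge1$ preimages its own $j-1$ centers without preimages, which is possible because $|S|=|O|$. If $j\le p$, swap these $j$ centers for the $j$ preimages, with weight $1$. If $j>p$, swap each preimage with each of the $j-1$ extra centers, with weight $1/(j-1)$.

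These swaps are admissible and have total weight at most $k$. Each $o$ is inserted with weight $1$, and each $s$ is removed with weight at most $1+1/p$. If a swap leaves fewer than $k$ distinct points, restore points of $R$, which cannot increase $\Gamma$.

Let $S$ be the output and $O$ an optimal set. Let $t$ be an optimal potential for $f(S)$, and $(\varphi^*,y,y')$ an optimal solution for $f(O)$. Apply Lemma 1 twice, with the same $\eta$. The first application is to $\mu$, $t$ and $(\varphi^*,y)$. The second is to $-\mu$, $-t$ and the reversal of $\varphi^*$ with loads $y'$.

We have $\ell_t(e)+\ell_{-t}(e)\le d(e)$. Indeed, if $t$ has the same strict sign at both ends, one term is zero, and otherwise the sum is $|\nabla t(e)|$. So the gains $\gamma$ from the two applications total at least

$$\langle t_+-t_-,\mu\rangle-\mathrm{cost}(\varphi^*)=f(S)-f(O).$$

Reversal negates $\operatorname{div}\varphi^*$, so the terms with $D$ cancel, and the losses $\beta$ total at most $2f(O)$. Summing the stopping condition over the test swaps gives

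$$-k\delta\,\Gamma(S)\le2(1+1/p)f(O)-\big(f(S)-f(O)\big).$$

A solution of (2) and its reversal are feasible for the two one-sided problems, so $\Gamma(S)\le2f(S)$. Hence $(1-2k\delta)f(S)\le(3+2/p)f(O)$, and $f(S)\le(3+\varepsilon)f(O)$. ∎

### Proof of Theorem 3

Write $g=g^\lambda_\mu$, take $(\varphi^*,y)$ optimal for $O$, and put $Q^*=\frac\lambda2\|y\|^2$. Let $\eta(o)$ minimize $d(o,s)+\lambda x_s$ over $s\in S$. For $o\in S\cap O$ we take $\eta(o)=o$. This is a minimizer, since otherwise shifting a little load from $o$ to another center would improve $(\varphi,x)$.

Put $\hat\chi(P)=\chi(P)+\lambda x_s$ if $P$ enters $s$, and $\hat\chi(P)=\chi(P)$ otherwise. Let $\pi_{os}$ be the weight of the paths that leave $o$ and enter $s$. Define

$$\gamma_o=\sum_{P\text{ leaves }o}\pi_P\hat\chi(P),\qquad\beta_s=2\sum_{P\text{ enters }s}\pi_Pb(P),\qquad h_s=\sum_{s'\in S}\Big(\sum_{o\in\eta^{-1}(s')}\pi_{os}\Big)^2\le x_s^2 .$$

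*A bound for one swap.* Consider an admissible swap of size $j$ with $R\cap O=I\cap S=\emptyset$. We claim that it changes $g$ by at most

$$\sum_{o\in I}\Big(\frac{\lambda(1+j)}2y_o^2-\gamma_o\Big)+\sum_{s\in R}\Big(\beta_s+\frac\lambda2(x_s^2+jh_s)\Big). \tag{6}$$

Undo whole paths, and let $z_s$ be the change in the load of $s\in S$. The penalty changes by $\frac\lambda2\sum_{I}y_o^2+\sum_s(\lambda x_sz_s+\frac\lambda2z_s^2)$.

Distribute the linear terms $\lambda x_sz_s$ among the paths. A path leaving $I$ then costs $-\hat\chi(P)$ per unit. A path entering $s\in R$ and leaving $o\notin I$ costs at most $d(o,s)+\lambda x_s-\hat\chi(P)\le2b(P)$, by the choice of $\eta$ and the triangle inequality. A path entering $R$ from $w$ costs $-\hat\chi(P)\le b(P)$.

For the quadratic terms, $z_s=-x_s$ on $R$. Off $R$, $z_s^2$ is at most the square of the load removed plus the square of the load added. By Cauchy–Schwarz, these squares sum to at most $j\sum_Iy_o^2$ and $j\sum_Rh_s$. This proves (6), for any $S$, locally optimal or not.

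*Choosing the swaps.* We avoid closing centers that are fed by many crowded points of $O$. Start with $U=\{s:|\eta^{-1}(s)|\ge2\}$. While some $s\notin U$ has $\sum_{o\in\eta^{-1}(U)}\pi_{os}/y_o\ge4$, add it to $U$. Terms with $y_o=0$ are omitted. For the final $U$, put $O'=\eta^{-1}(U)$ and $x_s'=\sum_{o\in O'}\pi_{os}$.

Initially $U$ had at most $|O'|/2$ points. At most $|O'|/4$ were added, since $\sum_s\pi_{os}\le y_o$. So the set $Z$ of centers outside $U$ without preimages has size $|O'|-|U|\ge|O'|/4$.

For $s\notin U$, Cauchy–Schwarz gives $(x'_s)^2\le4\sum_{o\in O'}\pi_{os}y_o$. Also $h_s\le(x'_s)^2+\sum_{o\notin O'}\pi_{os}^2$, because points outside $O'$ share their image with no other point. Therefore

$$\frac\lambda2\sum_{s\notin U}(x'_s)^2\le4Q^*,\qquad\frac\lambda2\sum_{s\notin U}h_s\le4Q^*. \tag{7}$$

Let $\theta_o=\frac14$ on $O'$ and $\theta_o=1$ elsewhere. Swap each $o\in O\setminus(S\cup O')$ with $\eta(o)$, with weight $1$. Swap each $o\in O'\setminus S$ with each center in $Z$, with weight $1/(4|Z|)$. These swaps satisfy the conditions of (6) and keep $K\subseteq S\cap O$. They insert each $o\notin S$ with weight $\theta_o$. They remove only centers outside $U\cup O$, each with weight at most $1$.

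For $o\in S\cap O$, undoing a small part of a path leaving $o$ is feasible for $S$ itself. Optimality gives $\gamma_o\le\lambda x_oy_o\le\frac\lambda2(x_o^2+y_o^2)$. Add these inequalities, with weights $\theta_o$, to the stopping conditions for the swaps:

$$\sum_o\theta_o\gamma_o\le k\delta g(S)+2Q^*+2\,\mathrm{cost}(\varphi^*)+\frac\lambda2\sum_{s\notin U}(x_s^2+h_s)+\frac\lambda8\sum_{s\in U}x_s^2. \tag{8}$$

*Bounding the gains.* Cycles and paths starting from $w$ can also be partly undone without changing $S$, so they have $\hat\chi\le0$. Including them with weight $1$ accounts for the entire decomposition. Thus

$$\sum_o\theta_o\gamma_o\ge\tfrac14\mathrm{cost}(\varphi)-\mathrm{cost}(\varphi^*)+\lambda\sum_s\big(x_s-\tfrac34x'_s\big)x_s. \tag{9}$$

On $U$, use $(x_s-\frac34x_s')x_s\ge\frac14x_s^2$. Off $U$, use $(x_s-\frac34x_s')x_s\ge\frac58x_s^2-\frac38(x'_s)^2$. Combining (7), (8) and (9) gives

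$$\big(\tfrac14-k\delta\big)g(S)\le3\,\mathrm{cost}(\varphi^*)+9Q^*\le9g(O).$$

Since $k\delta\le1/148$, we get $g(S)\le37g(O)$. ∎

### Proof of Theorem 4

There are polynomially many choices of $\tau$ and $K$, and step 2 repeats at most $k$ times, so the running time is polynomial.

Every set $S$ considered contains a $\tau$-pair. Hence each component of the cover meets both $S^+$ and $S^-$, and all distances to these sets are finite. Define

$$T(S)=\min\ \langle d_0,M\rangle+\tfrac12\langle d_1,A\rangle+\tfrac\tau2|A|+\tfrac\lambda2\|M^\top\mathbf 1\|^2$$

over $M\ge0$ with columns supported in $S$ and symmetric $A\ge0$, subject to $M\mathbf 1+A\mathbf 1=\rho_0$.

**Lemma 2.** *We have $T(S)\le g_\tau(S)\le2T(S)$. If $\lambda=0$, then $f(S^+,S^-)=2T(S)$.*

*Proof.* Given $(M,A)$, send $M(u,s)$ along $(u^+,s^+)$, $A(u,v)$ along $(u^+,v^-)$, and $M(u,s)$ along $(s^-,u^-)$. This shows $f\le2T$ when $\lambda=0$. Omitting the third family shows $g_\tau\le2T$.

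Conversely, suppose $\operatorname{div}\psi=\mu-y+y'$, with $y\ge0$ on $S^+$ and $y'\ge0$ on $S^-$. The flow $\psi$ yields a coupling from $\rho_0^++y'$ to $\rho_0^-+y$ that costs no more. Discard the block from $y'$ to $y$, and average the rest under $(a,b)\mapsto(\bar b,\bar a)$. We obtain a feasible $(M,A)$ whose linear cost is at most $\frac12\mathrm{cost}(\psi)$. Its loads satisfy $M^\top\mathbf 1\le(y+y')/2$, as vectors on $S$. This gives $2T\le f$ when $\lambda=0$.

Finally, let $(\varphi,x)$ attain $g_\tau(S)$. By duality, the least cost of such a $\psi$ with $y\le x$ and $y'\le\bar x$ is

$$\sup_{t\text{ 1-Lipschitz}}\ \langle t_+,\mu-x\rangle+\langle t_-,-\mu-\bar x\rangle .$$

The first term is at most $\langle t_+,\operatorname{div}\varphi\rangle\le\mathrm{cost}(\varphi)$. The second has the same bound by mirror symmetry. The previous paragraph now gives $T(S)\le g_\tau(S)$. ∎

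Suppose $S$ contains $m\ge1$ disjoint $\tau$-pairs, and let $(M,A)$ attain $T(S)$. Let $B$ create mass $|A|/m$ on each pair. Then $\langle d_1,B\rangle\le\tau|A|$, $\|B\mathbf 1\|^2\le|A|^2/m$, and $|A|\le2T(S)/\tau$. By Theorem 1,

$$\mathrm{val}(S)\le T(S)\ \text{ if }\lambda=0,\qquad\mathrm{val}(S)\le2T(S)+\frac{4\lambda T(S)^2}{m\tau^2}\ \text{ in general}. \tag{10}$$

Let $O$ be an optimal $k$-set for (1), with matrices $(M^*,A^*,B^*)$ from Theorem 1, and put $\alpha=|A^*|=|B^*|$. The set $O$ contains a pair at finite odd distance. This is clear if $G$ is not bipartite, and otherwise $O$ must meet both sides.

*The case $\lambda=0$.* Take $\tau=\min_{u,v\in O}d_1(u,v)$, and let $K\subseteq O$ attain it. Then $\tau\alpha\le\langle d_1,B^*\rangle$, so $T(O)\le\mathrm{OPT}$.

Let $S$ be the output of step 1. By mirror symmetry, $2g_\tau(S)=g^0_\mu(S^+)+g^0_{-\mu}(S^-)$. We repeat the proof of Theorem 2, with $t$ optimal for $f(S^+,S^-)$ and $\varphi^*$ optimal for $f(O^+,O^-)$. Lemma 1 is applied to $(\mu,S^+,O^+)$ and to $(-\mu,S^-,O^-)$. Both applications use the same $d_0$-nearest map $\eta:O\to S$. It fixes each point of $K$, so every admissible swap keeps $K$.

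The gains again total at least $f(S^+,S^-)-f(O^+,O^-)$. The two functions $D$ now differ, so we bound each of the two total losses in (5) by $2\,\mathrm{cost}(\varphi^*)$. This gives

$$(1-2k\delta)f(S^+,S^-)\le(5+4/p)f(O^+,O^-).$$

Lemma 2 and (10) yield $\mathrm{val}(S)\le(5+\varepsilon)\mathrm{OPT}$.

*The case $\lambda>0$: choosing $\tau$.* Let $m^*(\tau)$ be the largest number of disjoint $\tau$-pairs in $O$. Let $\tau$ be the least power of two with

$$4m^*(\tau)\,\tau^2\ge\lambda\,\mathrm{OPT}. \tag{11}$$

We have $0<\mathrm{OPT}\le\Lambda+\lambda/2$. So (11) fails below $\min_ec(e)$ and holds from $\Lambda+\lambda$ on, and the algorithm tries this $\tau$.

We claim that $\tau\alpha\le8\,\mathrm{OPT}$. Assume $\alpha>0$, and take any $\tau'\ge4\,\mathrm{OPT}/\alpha$. Since $\langle d_1,B^*\rangle\le2\,\mathrm{OPT}$, at least $\alpha/2$ of $B^*$ lies on $\tau'$-pairs. A largest disjoint family has at most $2m^*(\tau')$ vertices and meets every $\tau'$-pair in $O$. By symmetry of $B^*$, these vertices receive mass at least $\alpha/4$. Therefore

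$$\mathrm{OPT}\ge\frac\lambda2\cdot\frac{(\alpha/4)^2}{2m^*(\tau')}\ge\frac{\lambda\,\mathrm{OPT}^2}{4m^*(\tau')\,\tau'^2}.$$

So $\tau'$ satisfies (11), and the claim follows. Consequently $T(O)\le5\,\mathrm{OPT}$ and $g_\tau(O)\le10\,\mathrm{OPT}$.

Write $m^*=m^*(\tau)\ge1$, and consider a run that pins a $\tau$-pair of $O$. By Theorem 3, step 1 ends with $g_\tau(S)\le37g_\tau(O)$.

*The case $\lambda>0$: inserting pairs.* Fix $m^*$ disjoint $\tau$-pairs in $O$, and put $r=\lfloor m^*/8\rfloor$. Consider an iteration of step 2 with $i\le r/8$ pairs pinned. Define the paths and $\eta$ for the current $S$ as in the proof of Theorem 3. Let $O_2$ be the points of $O$ that share their image under $\eta$ with another point.

We construct swaps for $r$ of the fixed pairs, with disjoint removed sets. In each swap, $I$ is the part of the pair outside $S$.

- If at least half the pairs avoid $O_2$, use such pairs, with $R=\eta(I)$.
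- Otherwise $|O_2|\ge m^*/2$. Then at least $|O_2|/2\ge2r$ centers have no preimage, and we draw the sets $R$ from these.

Each swap satisfies the conditions of (6) with $j\le2$, and produces a set containing its pair. In (6), use $h_s\le x_s^2$ and $-\gamma_o\le\sum_{P\text{ leaves }o}\pi_Pb(P)$. The resulting upper bounds are nonnegative. Over the $r$ swaps they sum to at most $3(g_\tau(S)+g_\tau(O))$.

For at most $2|K|\le4i\le r/2$ of these swaps, the pair or the removed set meets $K$. The others are available to step 2. Hence this iteration multiplies $g_\tau(S)+g_\tau(O)$ by at most $1+6/r$.

After $\lfloor r/8\rfloor$ iterations, possibly none, $S$ contains $m=\lfloor m^*/64\rfloor+1>m^*/64$ disjoint $\tau$-pairs. At that point

$$T(S)\le g_\tau(S)\le(38e^{3/4}-1)\,g_\tau(O)\le800\,\mathrm{OPT}.$$

By (10) and (11), $\mathrm{val}(S)\le2T(S)+1024\,T(S)^2/\mathrm{OPT}<10^9\,\mathrm{OPT}$. ∎

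### Proof of Theorem 5

Put $b=p(2L+1)$ and $r=2Lb+1$. Regular graphs of any given degree at least $2$ and arbitrarily large girth exist [18]. Taking a component of a double cover, we get a connected $r$-regular bipartite graph $H$ of girth greater than $b$. Let $N$ be its number of vertices.

Replace each edge $aa'$, with $a$ on the left, by a path $a,u,v,a'$ with lengths $1,2L,1$. Put $\mu(u)=1$, $\mu(v)=-1$, and no mass on $V(H)$. Add a set $S$ of $k=N+1$ points of mass $1$, at mutual distance $r$ and at a common, sufficiently large distance from all other points.

Let $t_0$ be $L$ on left vertices and points $u$, $-L$ on right vertices and points $v$, and $0$ on $S$. This potential and the flow along the pairs $(u,v)$ show that $f(S)=LNr$. Opening $V(H)$ and one point of $S$ costs at most $2Nr$. It remains to prove that $S$ is a local optimum.

Swap $R\subseteq S$ for a set $I$ outside $S$, with $1\le|R|=|I|\le p$. Let $H_0$ consist of the vertices of $H$ in $I$ and the edges of $H$ whose subdivision points meet $I$. It is a forest with at most $p$ edges and $p$ components.

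While two distinct vertices of $H_0$ are within $2L$ hops in $H-E(H_0)$, add a shortest such path to $H_0$. By the girth bound, each addition joins two components. So the process ends with at most $b$ edges in $H_0$.

Let $\mathrm{hop}$ denote distance in $H-E(H_0)$. For $a\in V(H)$, define

$$h(a)=\sum_{q\in V(H_0)}t_0(q)\Big(1-\frac{\mathrm{hop}(a,q)}L\Big)_+ .$$

The vertices of $H_0$ are more than $2L$ hops apart. Thus $h=t_0$ on $V(H_0)$, $|h|\le L$, and $h$ changes by at most $1$ across each edge outside $H_0$.

Set $t=t_0-h$ on $V(H)$, and $t=0$ on the subdivision points of $H_0$. On every other path $a,u,v,a'$, set $t(u)=t(a)$ and $t(v)=t(a)-2L$. Finally, set $t=r$ on $R$ and $t=0$ on $S\setminus R$. Then $t$ is 1-Lipschitz and vanishes on $(S\setminus R)\cup I$. By (2),

$$f\big((S\setminus R)\cup I\big)\ge\langle t,\mu\rangle\ge r+LNr-2Lb>f(S).$$

∎
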